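# Towards Conflict-Free Partitions of Input Variables: A Prime-Power Dichotomy for Superpixels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the conflict of attributions can be removed. A conflict occurs when a coalition, treated as one input variable, receives an attribution different from the sum of its members' attributions. We first show that some attribution method avoids all conflicts exactly when the allowed coalitions are intervals of one linear order. This covers text but excludes images. We then keep the Shapley value and choose the partition. If $k$ is a prime power, every image model has a partition into $k$ convex superpixels of nearly equal size whose root-mean-square conflict is at most six times the largest effect of one pixel, at any resolution. The conflict vanishes in expectation if at most $6k$ pixels are assigned at random. For every other $k$, there are monotone models for which every such partition has a conflict of at least a fixed fraction of the entire output, although the effect of each pixel tends to zero.

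## 1. Introduction

An attribution method can be run only after the input has been divided into variables, such as tokens, words, pixels or superpixels. The explanation depends on this choice. Zheng, Deng and Zhang (2025) formalized the dependence as the *conflict of attributions*, and traced it to interactions that contain only part of a coalition. Their motivating question was how to partition the input. Their metrics assess a given coalition, but do not tell us whether a partition without conflict exists.

Existence is far from clear. A network may encode interactions among all regions of an image, so that every partition cuts many of them. **Therefore, we ask whether the conflict can be removed with no assumption on the model, by choosing either the method or the partition.**

**First, we characterize when a change of method suffices.** It does exactly when the allowed coalitions are intervals of a linear order (Theorem 3.2). Rectangles in an image already violate this condition.

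**Second, we prove that a change of partition suffices for images when the number $k$ of superpixels is a prime power** (Theorem 3.4). The superpixels can be convex and of nearly equal size. Only a rounding error remains, and its bound is independent of both $k$ and the resolution.

**Third, we prove that this fails for every other $k$** (Theorem 3.5). This is the main technical result. We construct a model that defeats all balanced convex partitions simultaneously.

**Contributions.** (1) We characterize the families of coalitions that admit a conflict-free method. (2) We determine exactly the numbers of balanced convex superpixels for which every model has a partition free of Shapley conflict, up to rounding. (3) We show how to realize a topological counterexample by the Shapley values of a single model.

## 2. Related works

**Attributions of groups.** Jullum et al. (2021) proved that group Shapley values equal summed Shapley values when the model is additive across independent groups. Au et al. (2021) related the difference to higher-order interactions. The Owen value and its relatives restore agreement for a given partition by making the individual attributions depend on that partition (Owen, 1977; Miroshnikov et al., 2021; Rashid et al., 2026). Van den Brink (2012) proved that efficiency, the null-player property and neutrality to arbitrary collusion are incompatible. He also gave solutions for games restricted to cycle-free networks. Theorem 3.2 treats unrestricted games and arbitrary families of coalitions.

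**Fair partitions.** Karasev et al. (2014) and Blagojević and Ziegler (2014) proved that continuous quantities can be equalized over a prime-power number of convex pieces. Theorem 3.4 applies their topological theorem and then rounds the few divided pixels. Rounding a topological solution is also used in non-additive discrepancy (Hollender et al., 2025).

For other $k$, abstract symmetric maps without zeros are known (Blagojević and Ziegler, 2014; Avvakumov and Karasev, 2021). These do not settle our question, because their values may depend freely on the whole partition. A model sees only the union of the unmasked pieces, and must give the same output for all partitions that produce this union. Such restrictions can reverse the answer: a function of a single piece can be equalized for *every* $k$ (Akopyan et al., 2018; Avvakumov and Karasev, 2020). We borrow the space of interval divisions, and the idea of changing a degree by binomial coefficients, from Avvakumov and Karasev (2021). The new step is to change the degree, and then remove all zeros, using only functions of unions.

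*Table 1. Comparison of results on the conflict of attributions.*

| Work | Setting | Outcome |
|---|---|---|
| Jullum et al. (2021) | Model additive across independent groups | No conflict |
| Owen (1977) | Any model, given partition | Individual attributions are redefined |
| Zheng et al. (2025) | Any model, given coalition | Conflict is expressed by interactions |
| This paper | Any model, chosen balanced convex partition | Conflict is always removable, up to rounding, exactly for prime powers |

## 3. Theory

### 3.1. Preliminaries: attributions under a partition

Let $N$ be a set of $n$ variables. Let $v(S)\in\mathbb R$ be the model output when the variables outside $S\subseteq N$ are masked. The largest effect of one variable is
$$\delta=\max_{S,i}|v(S\cup\{i\})-v(S)|.$$

For a game $w$ on $[k]=\{1,\dots,k\}$, the Shapley vector (Shapley, 1953) can be written as
$$\mathrm{Sh}(w)=\frac{w([k])-w(\emptyset)}{k}\mathbf 1+\sum_{\emptyset\ne J\subsetneq[k]}\alpha_{|J|}\,w(J)\Big(\mathbf 1_J-\frac{|J|}{k}\mathbf 1\Big),\tag{1}$$
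where $\alpha_s=(s-1)!(k-s-1)!/(k-1)!$. We also use the formula of Owen (1972). If $J_t$ contains each player independently with probability $t$, then
$$\mathrm{Sh}_j(w)=\int_0^1\mathbb E\big[w(J_t\cup\{j\})-w(J_t\setminus\{j\})\big]\,dt.\tag{2}$$

A partition $P=(S_1,\dots,S_k)$ of $N$, with empty blocks allowed, induces the game $v_P(J)=v(\bigcup_{j\in J}S_j)$. We write $\phi(i)=\mathrm{Sh}_i(v)$ and $\phi_P(S_j)=\mathrm{Sh}_j(v_P)$.

### 3.2. Revisiting the conflict from interactions

We quantify the conflict in Definition 3.1 of Zheng et al. (2025).

**Definition 3.1.** The conflict of $S_j$ is $c_j(P)=\phi_P(S_j)-\sum_{i\in S_j}\phi(i)$. The *conflict* and the *imbalance* of $P$ are
$$\kappa(P)=\Big(\frac1k\sum_j c_j(P)^2\Big)^{1/2},\qquad \beta(P)=\Big(\frac1k\sum_j\big(|S_j|-n/k\big)^2\Big)^{1/2}.$$

An AND interaction on $T$ adds $I_{\rm and}(T)$ to the output when all of $T$ is present. An OR interaction adds $I_{\rm or}(T)$ when some of $T$ is present. The Shapley value shares each effect equally among the variables involved (Zheng et al., 2025, Theorem 3.2). If $T$ meets $m_P(T)$ blocks, applying this to $v$ and to $v_P$ gives
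$$c_j(P)=\sum_{T:\,T\cap S_j\ne\emptyset}\Big(\frac1{m_P(T)}-\frac{|T\cap S_j|}{|T|}\Big)\big[I_{\rm and}(T)+I_{\rm or}(T)\big].\tag{3}$$
The coefficients have both signs. **A partition may therefore cut many interactions and still have no conflict.**

### 3.3. Removing the conflict by choosing the method

Let $\mathcal F$ be a family of allowed coalitions that includes all singletons. For each partition $P$ into members of $\mathcal F$, a *method* computes attributions of the blocks from the game $v_P$. We require only that the attributions sum to $v(N)-v(\emptyset)$, and that a block which never changes $v_P$ receives zero. The rule may be nonlinear and may depend on $P$.

A method is *conflict-free* if, for all $v$ and $P$, each block receives the sum of what its members receive under the partition into singletons.

**Theorem 3.2 (proved in Appendix A).** *A conflict-free method exists if and only if $N$ can be linearly ordered so that every member of $\mathcal F$ is an interval.*

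Tokens, words and contiguous phrases satisfy this condition. Pairs of adjacent pixels in a $2\times2$ image do not.

### 3.4. Removing the conflict by choosing the partition

From now on, $N$ is the set of pixels in a $\sqrt n\times\sqrt n$ grid on $K=[0,1]^2$, and $k\ge2$.

**Definition 3.3.** A partition $(S_1,\dots,S_k)$ of $N$ is *convex* if $K$ is a union of convex bodies $C_1,\dots,C_k$ with disjoint interiors such that every pixel of $S_j$ meets $C_j$.

**Theorem 3.4 (Prime powers, proved in Appendix B).** *Let $k$ be a prime power. For every $n$ and every model $v$, the following partitions into $k$ superpixels exist.*

*(a) A random convex partition, in which all but at most $6k$ pixels have a fixed superpixel, with $\mathbb E|S_j|=n/k$ and $\mathbb E\,c_j(P)=0$ for all $j$.*

*(b) A convex partition with $\beta(P)\le6$ and $\kappa(P)\le6\delta$.*

*(c) A convex partition with $\big||S_j|-n/k\big|<1$ and $|c_j(P)|\le18k\delta$ for all $j$.*

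For example, divide a $224\times224$ image into 49 superpixels. The trivial bound $|c_j|\le2\delta|S_j|$ is about $2048\delta$, whereas part (b) gives $\kappa\le6\delta$.

### 3.5. Explaining why prime powers are necessary

**Theorem 3.5 (All other numbers, proved in Appendix D).** *Suppose $k$ is not a prime power. There are $\varepsilon,C,r>0$, depending only on $k$, such that every sufficiently large grid has a model $v$ with these properties.*

1. *$v(\emptyset)=0$, $v(N)=1$ and $\delta\le C/n$.*
2. *$v$ is a sum of AND interactions with nonnegative effects, each involving at most $r$ pixels.*
3. *Every convex partition into $k$ superpixels with $\beta(P)\le\varepsilon n$ has $\kappa(P)\ge\varepsilon$.*

**Thus, for fixed $k$, the worst-case conflict of the best balanced convex partition is $O(\delta)$ for prime powers and $\Theta(n\delta)$ otherwise.** The second order is the largest possible. As the resolution grows, 49, 64 or 256 superpixels always work, while 6, 100 or 196 can fail.

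The construction reduces the problem to one dimension. Convex cells cut a side of the square into intervals, some of which may be degenerate. The area of a union of cells reveals how many cells it contains. In view of (1), we need the following statement.

**Theorem 3.6 (proved in Appendix C).** *Suppose $k$ is not a prime power. There are functions $g_1,\dots,g_{k-1}$ of a measurable set $A\subseteq[0,1]$, each smooth in finitely many moments $\int_Ax^a\,dx$, such that*
$$\sum_{\emptyset\ne J\subsetneq[k]}g_{|J|}\Big(\bigcup_{j\in J}L_j\Big)\mathbf 1_J\notin\mathbb R\mathbf 1$$
*for every division of $[0,1]$ into possibly degenerate intervals $L_1,\dots,L_k$.*

We first make the signed number of violating divisions zero, using the fact that the numbers $\binom km$, $0<m<k$, have no common factor. We then cancel the violations in pairs. Each change of a function $g_s$ also affects distant divisions, and the proof must control these effects.

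## 4. Application: what a small conflict certifies

Theorem 3.4 uses very little about the pixel attributions.

**Corollary 4.1 (proved in Appendix B).** *Theorem 3.4 remains true if $\phi(i)$ is replaced by any heatmap $a_i$ with $\sum_ia_i=v(N)-v(\emptyset)$ and $|a_i|\le\delta$. Part (a) also remains true if $\mathrm{Sh}(v_P)$ is replaced by any efficient rule that commutes with relabeling the blocks.*

For prime-power $k$, every model therefore has convex superpixels whose Shapley values agree, up to rounding, with the constant heatmap. Agreement between two scales cannot validate a heatmap if the segmentation was chosen afterwards. Similarly, a small conflict may come from cancellation in (3), so it does not imply high faithfulness scores in the sense of Zheng et al. (2025).

## 5. Conclusion

In this paper, we determine when the conflict of attributions can be avoided. A suitable method exists exactly for interval families of coalitions. For images, a suitable balanced convex partition exists for every model exactly when the number of superpixels is a prime power. These are existence results. They give no efficient search algorithm, and they do not control the aspect ratios or the semantic content of the superpixels.

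## Impact Statement

This work is theoretical. It shows that the choice of segmentation can both repair and manipulate an explanation, which is a reason to report how a segmentation was chosen.

## References

- Akopyan, A., Avvakumov, S., and Karasev, R. Convex fair partitions into an arbitrary number of pieces. arXiv:1804.03057, 2018.
- Au, Q., Herbinger, J., Stachl, C., Bischl, B., and Casalicchio, G. Grouped feature importance and combined features effect plot. arXiv:2104.11688, 2021.
- Avvakumov, S. and Karasev, R. Equipartition of a segment. arXiv:2009.09862, 2020.
- Avvakumov, S. and Karasev, R. Envy-free division using mapping degree. *Mathematika* 67, 2021.
- Blagojević, P. and Ziegler, G. Convex equipartitions via equivariant obstruction theory. *Israel J. Math.* 200, 2014.
- Hollender, A., Manurangsi, P., Meka, R., and Suksompong, W. Discrepancy beyond additive functions with applications to fair division. arXiv:2509.09252, 2025.
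- Jullum, M., Redelmeier, A., and Aas, K. groupShapley: Efficient prediction explanation with Shapley values for feature groups. arXiv:2106.12228, 2021.
- Karasev, R., Hubard, A., and Aronov, B. Convex equipartitions: the spicy chicken theorem. *Geom. Dedicata* 170, 2014.
- Miroshnikov, A., Kotsiopoulos, K., Filom, K., and Ravi Kannan, A. Stability theory of game-theoretic group feature explanations for machine learning models. arXiv:2102.10878, 2021.
- Owen, G. Multilinear extensions of games. *Management Science* 18, 1972.
- Owen, G. Values of games with a priori unions. In *Mathematical Economics and Game Theory*, Springer, 1977.
- Rashid, M., Amparore, E., Ferrari, E., and Verda, D. ShapBPT: Image feature attributions using data-aware binary partition trees. *AAAI*, 2026.
- Shapley, L. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.
- Tucker, A. A structure theorem for the consecutive 1's property. *J. Combin. Theory B* 12, 1972.
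- van den Brink, R. Efficiency and collusion neutrality in cooperative games and networks. *Games Econ. Behav.* 76, 2012.
- Zheng, X., Deng, H., and Zhang, Q. Towards attributions of input variables in a coalition. *ICML*, 2025. arXiv:2309.13411.

## A. Proof of Theorem 3.2

*Proof.* Suppose the order exists. Reveal the blocks from left to right, and give each block the change in output that it causes. This method is conflict-free by telescoping.

Suppose no such order exists. By the characterization of Tucker (1972), there is then an *asteroidal triple*. This means three variables $a,b,c$, any two of which are joined by a chain of successively intersecting members of $\mathcal F$ that avoid the third.

Assume that a conflict-free method exists. Let $p_T(i)$ be the attribution of $i$, under the partition into singletons, for the model that outputs 1 when all of $T$ is present and 0 otherwise. Let $S\in\mathcal F$ with $a\notin S$. If $T$ and $T'$ both meet $S$ and agree outside $S$, their models induce the same game on the partition into $S$ and singletons. Hence $p_T(a)=p_{T'}(a)$.

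Apply this to $\{a,x\}$ and to $\{a,x,c\}$ as $x$ moves along the chain from $b$ to $c$. We obtain
$$p_{\{a,b\}}(a)=p_{\{a,c\}}(a)=p_{\{a,b,c\}}(a)=:q_a,$$
and similarly for $b$ and $c$. The two requirements on a method give
$$q_a+q_b=q_a+q_c=q_b+q_c=q_a+q_b+q_c=1,$$
which is impossible. ∎

## B. Proof of Theorem 3.4 & Corollary 4.1

Let $W_k$ be the space of vectors in $\mathbb R^k$ with sum zero. We use the following known result.

**Theorem B.1** (Karasev et al., 2014, Theorem 1.10; Blagojević and Ziegler, 2014, Theorem 1.2). *Let $k$ be a prime power. Every continuous map from the space of $k$-tuples of distinct points of $\mathbb R^3$ to $W_k\times W_k$ that commutes with permutations of $[k]$ has a zero.*

*Proof of (a).* Inside each pixel $i$ choose a small disc $D_i$, so that no line meets three discs. Identify $\mathbb R^3$ with the affine functions on the plane. For distinct affine functions $\ell_1,\dots,\ell_k$, put
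$$C_j=\{x\in K:\ell_j(x)=\max_l\ell_l(x)\},\qquad p_{ij}=\frac{\operatorname{area}(D_i\cap C_j)}{\operatorname{area}(D_i)}.$$
Ties have area zero. Hence $p_{ij}$ is continuous in $(\ell_1,\dots,\ell_k)$, and $\sum_jp_{ij}=1$.

Independently for each $i$, assign pixel $i$ to $S_j$ with probability $p_{ij}$. The vectors $(\mathbb E|S_j|-n/k)_j$ and $(\mathbb E\,c_j(P))_j$ lie in $W_k$, the latter by efficiency. They are polynomials in the $p_{ij}$ and commute with relabeling. By Theorem B.1, both vanish for some choice of the $\ell_j$.

For this choice, every $C_j$ has positive area, so every outcome is a convex partition. The adjacency graph of the cells is simple and planar, so they have fewer than $3k$ common edges. Each divided disc meets a common edge, and each edge meets at most two discs. Thus at most $6k$ pixels are random.

*Proof of (b).* Moving one pixel from $S_a$ to $S_b$ changes $v_P$ by a game $w$ with $|w|\le\delta$. Moreover, $w(J)=0$ unless $J$ contains exactly one of $a,b$.

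Let $d_j(t)$ be the integrand in (2). The functions $(\mathbf 1[j\in J_t]-t)/\sqrt{t(1-t)}$ are orthonormal, and their inner products with $w(J_t)$ are $\sqrt{t(1-t)}\,d_j(t)$. Bessel's inequality gives
$$t(1-t)\sum_jd_j(t)^2\le\mathbb E\,w(J_t)^2\le2t(1-t)\delta^2.$$
So the Shapley vector changes by at most $\sqrt2\delta$ in Euclidean norm. Since $|\phi(i)|\le\delta$, the conflict vector changes by at most $2\sqrt2\delta$. The vector of sizes changes by $\sqrt2$.

The Efron–Stein inequality states that $\mathbb E\|Y-\mathbb EY\|^2\le\frac12\sum_i\mathbb E\|Y-Y^{(i)}\|^2$, where $Y^{(i)}$ resamples the $i$-th independent input of $Y$. With at most $6k$ random pixels, it gives $\mathbb E\kappa^2\le24\delta^2$ and $\mathbb E\beta^2\le6$. Hence some outcome has $\kappa^2/\delta^2+\beta^2\le30$, where the first term is omitted if $\delta=0$.

*Proof of (c).* The matrix $(p_{ij})$ has row sums 1 and column sums $n/k$. By integrality of network flows, there is an assignment supported on its positive entries with block sizes $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. It differs from every outcome in (a) on at most $6k$ pixels. Each move changes $c_j$ by at most $3\delta$, and $\mathbb E\,c_j=0$. This gives the bound.

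Part (a) used only efficiency and symmetry of the rule, and the sum of the $\phi(i)$. The only further property of the pixel attributions used in (b) and (c) was $|\phi(i)|\le\delta$. This proves Corollary 4.1. ∎

## C. Proof of Theorem 3.6

Since $k$ is not a prime power, $k\ge6$.

### C.1. Admissible maps

For $1\le m\le k$, let $\Delta_m=\{0\le t_1\le\dots\le t_{m-1}\le1\}$, with interior $\Delta_m^\circ$. We call the $t_l$ *cuts*. Put $L_j(t)=[t_{j-1},t_j]$, where $t_0=0$ and $t_m=1$, and $L_J=\bigcup_{j\in J}L_j$. The map $\pi_l:\Delta_k\to\Delta_{k-1}$ deletes the $l$-th cut. The map $\iota_j:\Delta_{m-1}\to\Delta_m$ inserts a degenerate interval in position $j$.

Identify sets with their indicators in $L^1$. A *jump* of a set is a jump of its indicator in $(0,1)$. Let $\mathcal A$ be the compact space of all sets $L_J(t)$, $t\in\Delta_k$, and put $\mu(A)=(\int_Ax^a\,dx)_{0\le a\le2k}$.

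The map $\mu$ is injective on $\mathcal A$. Indeed, the difference of two indicators changes sign at most $2k-2$ times. If it is nonzero, its integral against a polynomial with the same sign changes is nonzero.

Call a function on $\mathcal A$ *smooth* if it is a smooth function of $\mu$. Let $W=\mathbb R^k/\mathbb R\mathbf 1$. A map $F:\Delta_k\to W$ is *admissible* if
$$F(t)=\sum_{\emptyset\ne J\subsetneq[k]}g_{|J|}(L_J(t))\,\mathbf 1_J$$
for smooth $g_1,\dots,g_{k-1}$. This formula commutes with relabeling the intervals. So it suffices to find an admissible map with no zero.

For $m<k$, define $F_m:\Delta_m\to\mathbb R^m$ as follows. Insert $k-m$ degenerate intervals and evaluate $F$. The inserted intervals have a common coordinate. Subtract it from all coordinates, and discard the inserted positions. The result does not depend on where the intervals were inserted. In particular,
$$F_m(\iota_jy)\text{ is }F_{m-1}(y)\text{ with a zero inserted in position }j.\tag{4}$$

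**Lemma C.1.** *Let $2\le m\le k$, and let $R$ be the set of odd elements, or the set of even elements, of $[m]$. Let $\gamma\in C_c^\infty(\Delta_m^\circ)$, and let $\mathcal K\subset\mathcal A$ be compact and disjoint from $L_R(\operatorname{supp}\gamma)$. There is a smooth $g$ with $g(L_R(t))=\gamma(t)$ on $\Delta_m^\circ$ that vanishes on all other sets with at most $m-1$ jumps, and also near $\mathcal K$.*

*Proof.* The other sets with at most $m-1$ jumps form the compact set
$$\mathcal K'=L_R(\partial\Delta_m)\cup L_{[m]\setminus R}(\Delta_m).$$
On $\Delta_m^\circ$, the map $\mu\circ L_R$ is injective. It is an immersion, since its Jacobian is a Vandermonde matrix up to signs. It is therefore a proper embedding into the complement of $\mu(\mathcal K')$. Extend $\gamma$ from this submanifold, and multiply by a cutoff that equals 1 on $\mu(L_R(\operatorname{supp}\gamma))$ and vanishes near $\mu(\mathcal K\cup\mathcal K')$. ∎

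Let $\Pi_m\subseteq\mathbb R^m$ be the plane spanned by the indicators of the odd and the even positions. Let $\sigma\in W$ be the indicator of the odd positions. Put $\overline W=W/\mathbb R\sigma$, and write $\overline F$ for $F$ modulo $\sigma$. For $0\le l\le k$, define
$$J_l=\{j\le l:j\text{ odd}\}\cup\{j>l:j\text{ even}\},\qquad \tau_l=(-1)^{l-1}\mathbf 1_{J_l}\in\overline W.$$
Then $\tau_0=\tau_k=0$, and $\tau_{l-1}+\tau_l$ is the class of the unit vector $e_l$. So $\tau_1,\dots,\tau_{k-1}$ span the $(k-2)$-dimensional space $\overline W$, and their only relation is $\sum_l\tau_l=0$.

We have four admissible modifications.

**(M1)** For a given $t\in\Delta_m^\circ$, we can change $F_m(t)$, or $F(t)$ if $m=k$, by any vector. To do so, change $g_1$ near the distinct sets $L_1(t),\dots,L_m(t)$.

**(M2)** For $2\le m<k$, we can add any map in $C_c^\infty(\Delta_m^\circ,\Pi_m)$ to $F_m$, leaving $F_1,\dots,F_{m-1}$ unchanged. Indeed, adding the function $g$ of Lemma C.1 to $g_{|R|}$ alone adds $\gamma\mathbf 1_R$ to $F_m$.

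**(M3)** We can add $b\sigma$ to $F$ for any $b\in C_c^\infty(\Delta_k^\circ)$. This is the same construction with $m=k$.

**(M4)** Put $\Omega=\Delta_{k-1}^\circ$. For $\gamma\in C_c^\infty(\Omega)$, we can add
$$\sum_{l=1}^{k-1}(-1)^{l-1}\gamma(\pi_lt)\,\tau_l\tag{5}$$
to $\overline F(t)$. Apply Lemma C.1 with $m=k-1$ and $R$ the odd positions, and add $g$ to every $g_s$. For interior $t$, we have $L_R(\pi_lt)=L_{J_l}(t)$. The only other unions on which $g$ can be nonzero have $k-1$ jumps, and they contribute multiples of $\sigma$. Formula (5) extends to the boundary by continuity.

Below, "small" and "generic" refer to the $C^\infty$ topology on $(g_s)$. We use the standard consequence of the theorems of Sard and Baire. Suppose a smooth map on a manifold depends linearly on $(g_s)$, and its value at each point can be changed arbitrarily. Then zero is a regular value for generic $(g_s)$.

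### C.2. Computing the degree

Identify $\Delta_m$ with the simplex of length vectors $\lambda$, and extend $F_m$ homogeneously to $\mathbb R_{\ge0}^m$. Suppose $F_m$ has no zero on $\Delta_m$. Then the extension is proper, and by (4) it maps the facet $\lambda_j=0$ into the $j$-th coordinate hyperplane. So it has a Brouwer degree $D(\epsilon)$ over each open orthant $\epsilon\in\{+,-\}^m$. Put $x_m=D(+,\dots,+)$, and let $x_0=1$ be the value of $D$ on the empty sign vector.

**Lemma C.2.** *If $F_1,\dots,F_{k-1}$ have no zeros, then $F$ has no zero on $\partial\Delta_k$, and its degree over zero is*
$$\deg F=\sum_{m=0}^{k-1}(-1)^{k-1-m}\binom km x_m.\tag{6}$$

*Proof.* The first claim holds because $F$ is given by $F_{k-1}$ on each facet. Lift $F|_{\partial\Delta_k}$ to $\mathbb R^k$ by giving degenerate intervals the coordinate zero. Since $\pi_{k-2}(S^{k-1})=0$, the lift extends to a continuous map $F_k:\Delta_k\to\mathbb R^k\setminus\{0\}$. It satisfies (4), so $D$ is also defined for $m=k$.

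Let $\epsilon^+$ and $\epsilon^-$ arise by inserting $+$ or $-$ in position $j$ of $\epsilon\in\{+,-\}^{m-1}$. We claim that
$$D(\epsilon^+)-D(\epsilon^-)=D(\epsilon).\tag{7}$$
Approximate $F_m$ smoothly, keeping its $j$-th coordinate zero on the $j$-th facet. Join the two orthants by a generic segment parallel to the $j$-th axis. Its preimage is a compact curve, whose ends lie over the two endpoints or on the $j$-th facet.

Orient the curve so that a function $f$ increases along it exactly when replacing $(F_m)_j$ by $f$ gives a positive Jacobian. Taking $f=(F_m)_j$ and $f=\lambda_j$, we see that the three kinds of ends have signed counts $D(\epsilon^+)$, $-D(\epsilon^-)$ and $-D(\epsilon)$. These sum to zero, which proves (7).

Define a linear functional on polynomials by $\Lambda(z^m)=x_m$. By (7) and induction on $a$, a sign vector with $a$ minus signs and $b$ plus signs has $D=\Lambda((z-1)^az^b)$.

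Finally, $F_k$ modulo $\mathbf 1$ agrees with $F$ on the boundary, so it has the same degree. Its zeros are the points where $F_k=c\mathbf 1$, with $c\neq0$. Orient $W$ so that the length map has degree one. The local degree at such a point is then $\operatorname{sign}(c)$ times that of the homogeneous extension. Thus
$$\deg F=D(+,\dots,+)-D(-,\dots,-)=\Lambda\big(z^k-(z-1)^k\big).\qquad∎$$

### C.3. Making the degree zero

**Lemma C.3.** *Some admissible $F$ has no zero on $\partial\Delta_k$ and has degree zero.*

*Proof.* Since $k$ is not a prime power, $\gcd\{\binom km:0<m<k\}=1$ (Ram's theorem; see Blagojević and Ziegler, 2014, Section 1). Also $\binom k1=\binom k{k-1}$. Hence some integers $x_2,\dots,x_{k-1}$ make (6) vanish with $x_0=x_1=1$. We show that any such values can be attained.

Start with $g_1(A)$ equal to the length of $A$, and all other $g_s=0$. Then $F_m$ is the length vector, and $x_1=1$. For $m=k-1,\dots,2$, choose $p_m\in\Delta_m^\circ$ with alternating lengths $(a_m,b_m,a_m,\dots)$, so that its first cut is not a cut of any $p_{m'}$ with $m'>m$. At $p_m$, the map $F_m$ meets $\Pi_m$ transversally. Such points persist under small perturbations.

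Now treat $m=2,\dots,k-1$ in turn. By (4) and the previous step, $F_m$ has no boundary zero. By (M1), a small generic perturbation removes its interior zeros, since $\dim\Delta_m<m$. This keeps the earlier maps free of zeros and preserves $x_1,\dots,x_{m-1}$.

Near $p_m$, the set $F_m^{-1}(\Pi_m)$ is an arc, along which $F_m$ traces a path in $\Pi_m\setminus\{0\}$. Use (M2), supported near $p_m$, to add $w$ full turns around the origin to this path. The set $F_m^{-1}(\Pi_m)$ is unchanged, so no zero appears. Compute $x_m$ over a ray of $\Pi_m$ in the positive orthant. By transversality, it changes by $\pm w$, with a sign independent of $w\in\mathbb Z$. So $x_m$ can be given any value.

In this use of Lemma C.1, let $\mathcal K$ consist of all $L_J(p_{m'})$ with $m'>m$. Our choice of first cuts permits this. The later maps $F_{m'}$ are then unchanged near $p_{m'}$, and the induction continues. ∎

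### C.4. Cancelling the zeros

Define
$$Z=F^{-1}(\mathbb R\sigma),\qquad Z^-=F^{-1}(\mathbb R_{\le0}\,\sigma),$$
$$B_0=\{y\in\Omega:\overline F(\iota_jy)\in\mathbb R(\tau_j-\tau_{j-1})\text{ for some }j\in[k]\},$$
$$B=B_0\cup\Big(\Omega\cap\bigcup_l\pi_l(Z^-)\Big).$$
Both $B_0$ and $B$ are closed in $\Omega$. If $t\in\partial\Delta_k$ and $\pi_lt=y\in\Omega$, then $t=\iota_jy$ for some $j$. If also $t\in Z$, then $y\in B_0$.

**Lemma C.4.** *A generic admissible $F$ without boundary zeros has these properties.*

*(i) Its zeros are nondegenerate, and $B$ is covered by finitely many smooth images of one-dimensional manifolds.*

*(ii) At a zero, the curve $Z$ is not tangent to a coordinate direction.*

*(iii) If $p$ is a zero, then $\pi_lp\notin B_0$ and $\pi_lp\ne\pi_it$ for all $l,i$ and all $t\in Z\setminus\{p\}$.*

*Proof.* Part (i) follows from (M1). The set $Z\cap\Delta_k^\circ$ is given by $k-2$ equations in $k-1$ variables. Each part of $B_0$ is given by $k-3$ equations in $k-2$ variables, since $\tau_j\ne\tau_{j-1}$.

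For (ii), change $g_1$ near $L_l(t)$ without changing its value there. This fixes $F(t)$ and changes $\partial\overline F/\partial t_l$ by any multiple of $e_l$, which is nonzero in $\overline W$. So $F(t)=0$ and $\partial\overline F/\partial t_l=0$ impose at least $k$ independent equations on $k-1$ variables.

For (iii), let $t\in\Delta_k^\circ$ and $t'\in\Delta_k\setminus\{t\}$. At most one $\pi_lt$ has all its cuts among those of $t'$. Use (M4) near the other $\pi_lt$, with $\mathcal K=\{L_J(t')\}_J$, and then use (M3). Any $k-2$ of the vectors $\tau_1,\dots,\tau_{k-1}$ span $\overline W$. Hence $F(t)$ can be changed arbitrarily while $F(t')$ is fixed.

Together with (M1), this justifies two dimension counts. The conditions $F(t)=0$ and $\pi_lt\in B_0$ are $2k-4$ equations in $k-1$ variables. Pairs of distinct interior points with $\pi_lt=\pi_it'$ form a manifold of dimension $k$, on which $F(t)=0$ and $\overline F(t')=0$ are $2k-3$ equations. Generically, neither system has a solution. Boundary points $t'\in Z$ are covered by the condition on $B_0$. ∎

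The next lemma adapts the classical cancellation of opposite zeros along an arc, as in Hopf's degree theorem, to admissible maps.

**Lemma C.5.** *Let $F$ be as in Lemma C.4, and let $p,q$ be zeros of opposite signs. There is an admissible map whose zeros are exactly the other zeros of $F$, and which equals $F$ near them.*

*Proof.* **Step 1: choosing an arc.** For small $\eta>0$, we choose a smooth arc $\Gamma:[-\eta,1+\eta]\to\Delta_k^\circ$, with $\Gamma(0)=p$ and $\Gamma(1)=q$, such that:

- $F(\Gamma(s))=s\sigma$ for $|s|\le\eta$, and $F(\Gamma(s))=(1-s)\sigma$ for $|s-1|\le\eta$;
- the curves $\pi_l\Gamma$ are embedded and pairwise disjoint;
- $\pi_l\Gamma(s)\notin B$ for all $l$ and $0<s<1$.

The first condition defines the two end pieces. They satisfy the second by (ii) and (iii), and their projections avoid $B_0$ by (iii).

To check the rest of the third condition near $p$, suppose that $\pi_l\Gamma(s_\nu)=\pi_it_\nu$ with $s_\nu\downarrow0$ and $t_\nu\in Z^-$. By compactness and (iii), $t_\nu\to p$ and $i=l$. Then $t_\nu=\Gamma(s_\nu')$ with $s_\nu'\le0$. This contradicts the local injectivity of $\pi_l\Gamma$. The same argument applies at $q$.

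Join the end pieces by a generic arc. The conditions persist because $\dim\Omega=k-2\ge4$, while $B$ and the projected arcs have dimension at most one.

**Step 2: putting the arc inside the zero set of $\overline F$.** Let $\mathcal M_s$ be the space of linear maps $\mathbb R^{k-1}\to\overline W$ that vanish on $\Gamma'(s)$. Its surjective elements form a copy of $GL_{k-2}(\mathbb R)$, which has two components.

We choose a smooth family of surjections $A(s)\in\mathcal M_s$ that equals $d\overline F(\Gamma(s))$ on the end pieces. The components at the two ends match. Indeed, the coefficient of $\sigma$ increases along $\Gamma$ at $p$ and decreases at $q$, and the two zeros have opposite signs.

Write $\overline F=\sum_lf_l\tau_l$ and $A=\sum_la_l\tau_l$, where $1\le l<k$, $\sum_lf_l=0$ and $\sum_la_l=0$. The $a_l$ are row vectors with $a_l\cdot\Gamma'=0$. Define
$$\xi_l(s)=a_l(s)-\nabla f_l(\Gamma(s)),\qquad \omega(s)=\big((\xi_l(s))_l\big)_{l=1}^{k-1},\qquad \theta(s)=\int_0^s\omega\cdot\Gamma'.$$

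We can arrange that $\theta(1)=0$. This number is a constant plus $\int_0^1T_s(A(s))\,ds$, where $T_s(A)=\sum_l(a_l)_l\,\Gamma_l'(s)$. The functional $T_s$ is nonzero on $\mathcal M_s$. To see this, choose $i\ne l$ with $\Gamma_i',\Gamma_l'\ne0$, and take $a_l=-a_i=e_l/\Gamma_l'-e_i/\Gamma_i'$ with all other rows zero. This gives $T_s=2$.

Each component of the surjections is open, and averaging any element over the rotations of $\overline W$ gives zero. So $T_s$ takes both signs on each component. Choose $A$ so that $T_s(A(s))$ is positive at $s=1/3$ and negative at $s=2/3$. Scaling $A$ by a suitable positive function near one of these points makes $\theta(1)=0$.

Along $\Gamma$, we now prescribe for a function $h_l$
$$\text{the value }-f_l(\Gamma(s))-\theta(s)\quad\text{and the gradient }\xi_l(s)-\omega(s).$$
These data are compatible, since the derivative of the value is $(\xi_l-\omega)\cdot\Gamma'$. The $l$-th entry of the gradient is zero, so they define first-order data along $\pi_l\Gamma$. They vanish on both end pieces.

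The curves $\pi_l\Gamma$ are embedded and disjoint. Using tubular neighborhoods, we find one $\gamma\in C_c^\infty(\Omega\setminus B)$ such that each $h_l(t)=(-1)^{l-1}\gamma(\pi_lt)$ has the prescribed data. Apply (M4) to obtain $F^*$. Since $\sum_l\tau_l=0$,
$$\overline{F^*}(\Gamma(s))=0,\qquad d\overline{F^*}(\Gamma(s))=A(s).\tag{8}$$

**Step 3: controlling the effects away from the arc.** Put $Z^0=Z^-\cup(Z\cap\partial\Delta_k)$. No $\pi_lt$ with $t\in Z^0$ lies in $\operatorname{supp}\gamma$. So in (M4) we may take $\mathcal K=\{L_J(t):t\in Z^0,\ J\subseteq[k]\}$. Then $F^*=F$ near $Z^0$.

On the boundary, (5) can be nonzero only at $t=\iota_jy$ with $y\in\operatorname{supp}\gamma$. There it is a multiple of $\tau_j-\tau_{j-1}$. As $y\notin B_0$, we have $\overline{F^*}(t)\ne0$. Hence every boundary zero of $\overline{F^*}$ lies in $Z^0$.

It follows that $Y=(F^*)^{-1}(\mathbb R_{\le0}\,\sigma)\setminus Z^-$ is a compact subset of $\Delta_k^\circ$. Use (M3) to add $b\sigma$, where $b\ge0$ is large on $Y$ and vanishes near $Z^-$. The new map $F^{**}$ has exactly the same zeros as $F$. It equals $F$ near $Z^-$, and it still satisfies (8).

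**Step 4: removing $p$ and $q$.** By (8) and the implicit function theorem, $\Gamma([0,1])$ has a neighborhood $U\subset\Delta_k^\circ$ in which $\overline{F^{**}}$ vanishes only on $\Gamma$. By Step 1, the only zeros of $F$ on $\Gamma$ are $p$ and $q$. For $s\notin[0,1]$, the vector $F^{**}(\Gamma(s))$ is a negative multiple of $\sigma$.

Subtract $b'\sigma$, where $b'\in C_c^\infty(U)$ is nonnegative and large on $\Gamma([0,1])$. The result is a negative multiple of $\sigma$ on all of $\Gamma\cap U$. So it has no zero in $U$, and the other zeros are unaffected. ∎

*Proof of Theorem 3.6.* Start from Lemma C.3 and perturb as in Lemma C.4. There are finitely many zeros, and their signs sum to zero. Remove an opposite pair by Lemma C.5. A small perturbation restores Lemma C.4 without changing the number or the signs of the remaining zeros. Repeating this gives an admissible map with no zero. ∎

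## D. Proof of Theorem 3.5

*Proof.* **Step 1: a game on the square.** Let $\mathcal X$ be the space of labeled partitions $C=(C_1,\dots,C_k)$ of $K$ into convex bodies of area $1/k$. By Blaschke's selection theorem, $\mathcal X$ is compact in the Hausdorff metric. Put $C_J=\bigcup_{j\in J}C_j$. The set
$$\mathcal Y=\{C_J:C\in\mathcal X,\ \emptyset\ne J\subsetneq[k]\}$$
is then compact in $L^1$.

Let $E\cong[0,1]$ be the left side of $K$. The traces $C_j\cap E$ are intervals, possibly empty, that cover $E$. No two share a nondegenerate segment, since the two cells would then share interior points. Up to null sets, the traces therefore form a division as in Theorem 3.6.

The traces depend continuously on $C$ in $L^1$. Indeed, almost every point of $E$ lies in only one cell. It has positive distance from the other cells, so it stays in that cell in all nearby partitions.

Define $G(\emptyset)=G(K)=0$ and, on $\mathcal Y$,
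$$G(C_J)=g_{|J|}(C_J\cap E)/\alpha_{|J|}.$$
This is well defined, because $C_J$ is the essential support of its indicator and $|J|=k\operatorname{area}(C_J)$. It is continuous on $\mathcal Y$, because $(C,J)\mapsto C_J$ is a quotient map of compact spaces. By (1) and Theorem 3.6, the game $J\mapsto G(C_J)$ has a nonzero Shapley vector for every $C\in\mathcal X$. By compactness, these vectors are bounded away from zero.

**Step 2: a polynomial model.** For $f:K\to[0,1]$, put $M_{ab}(f)=\int_Kfx^ay^b$ and
$$H(f)=\sum_{a+b\le d}\big(M_{ab}(f)-M_{00}(f)M_{ab}(1)\big)^2.$$
No element of $\mathcal Y$ is a constant function. By compactness, $H>0$ on $\mathcal Y$ for large $d$. By the Stone–Weierstrass theorem, some polynomial $V_0$ in finitely many moments approximates $G/H$ uniformly on $\mathcal Y$. Put $V=HV_0$. Then $V(\emptyset)=V(K)=0$, and a close enough approximation gives
$$\mathrm{Sh}\big(J\mapsto V(C_J)\big)\ne0\qquad\text{for every }C\in\mathcal X.\tag{9}$$

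Let $M$ be the vector of moments that occur in $V$. As a polynomial in $M$, $V$ has zero gradient at $tM(1)$ for every $t\in[0,1]$.

Identify a set $S$ of pixels with their union, and put $w(S)=V(S)$. Each pixel contributes at most $1/n$ to each moment. Hence, uniformly in $t$,
$$|w(S\cup\{i\})-w(S)|=O\Big(\frac1n\big(\|M(S)-tM(1)\|+\tfrac1n\big)\Big).$$
If $S$ contains each pixel other than $i$ independently with probability $t$, the norm has expectation $O(n^{-1/2})$. Formula (2) therefore gives
$$\sum_{i\in N}|\mathrm{Sh}_i(w)|=O(n^{-1/2}).\tag{10}$$

**Step 3: making the interactions nonnegative.** Let $r=\deg V$. Expand $w$ in the mask variables $z_i$ as a sum over ordered tuples. For $1\le q\le r$, the coefficient of $z_{i_1}\cdots z_{i_q}$ has absolute value at most $bn^{-q}$, where $b$ is independent of $n$. There is no constant term. Define
$$h(S)=b\sum_{q=1}^r(|S|/n)^q,\qquad v=\frac{w+h}{br}.$$
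All coefficients of $v$ are nonnegative. Also $v(\emptyset)=0$, $v(N)=1$ and $\delta=O(1/n)$. This proves properties 1 and 2.

**Step 4: excluding every balanced convex partition.** Suppose that no $\varepsilon>0$ gives property 3 for all large $n$. Then there are $n\to\infty$ and convex partitions $P_n$ with $\beta(P_n)/n\to0$ and $\kappa(P_n)\to0$.

Each superpixel lies within distance $\sqrt{2/n}$ of its convex cell. Both the superpixels and the cells partition $K$, so their symmetric differences have area $O(k/\sqrt n)$. Along a subsequence, the cells therefore converge to some $C\in\mathcal X$, and the superpixels converge to the $C_j$ in $L^1$.

The conflict vector is linear in the model. For $h$ it tends to zero, since all pixel attributions are equal and the induced games converge to a symmetric game. For $w$, by (10), it converges to the nonzero vector in (9). This contradicts $\kappa(P_n)\to0$. ∎
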